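# Halfway to the Majority: A Tight Limit for Monotone, Continuous and Decisive Learning from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Noothigattu, Peters and Procaccia showed that maximum likelihood estimation of standard random utility models from pairwise comparisons is monotone, but can contradict a transitive majority. We determine how much of this defect any other method could repair. Consider rules that assign utilities to $m\ge3$ alternatives, given a positive weight for each outcome of each comparison. Suppose a rule must never invert two alternatives that are at least $d$ places apart in a transitive majority order. We prove that such a rule can be monotone, continuous and decisive (free of ties on a dense set of inputs) if and only if $d\ge m/2$. Below this threshold, monotonicity and continuity force all $m$ alternatives to tie on an open set of inputs. A median rule attains the threshold, whereas for $m\ge4$ maximum likelihood can invert the first and last alternatives. The same threshold holds for complete ballots, and the forced ties persist in the large-sample limit of discontinuous monotone rules, provided that this limit exists for every population. If violations are measured in utility instead of rank, the smallest violation at which a continuous monotone rule can spread a majority cycle through all the alternatives over a unit range is $2^{-m+o(m)}$.

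## 1 Introduction

Condorcet's essay of 1785 [2] left social choice with a principle and an obstacle. The principle is that pairwise majorities should determine the ranking of the alternatives. The obstacle is that these majorities may form cycles. The usual compromise is to follow the majority when it is transitive, and to weigh the evidence in some other way when it is not. The first half of this compromise is called *pairwise majority consistency* (PMC).

In machine learning, comparisons are more often aggregated by computing the maximum likelihood estimator (MLE) of a random utility model. Noothigattu, Peters and Procaccia [13] examined this practice axiomatically. Their main theorem says that, for log-concave models, the MLE is *monotone*: an additional win of $a$ over $b$ cannot hurt $a$ or help $b$, relative to any alternative. They also show that the MLE violates PMC.

Their counterexample exchanges two neighbors in the majority order. One might hope that the damage is always this local, or at least that a better estimator could make it so. We therefore ask:

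> *If a rule shares the MLE's monotonicity, continuity and ability to avoid ties, how closely can it follow a transitive majority?*

### 1.1 Why Does the Answer Matter?

A designer who is told that an estimator violates an axiom needs to know whether to look for another one. For PMC, an approximate guarantee would often be enough. A leaderboard with a hundred entries can tolerate a disagreement with the majority about places 40 and 41. A disagreement about places 1 and 45 is much harder to defend.

Much of the work that followed [13] concerns particular families of estimators. Monotonicity has been extended to generalized Bradley–Terry models [4, 5]. Ge et al. [6] show that a broad class of loss-minimizing rules violates PMC when utilities are linear in features. Holliday et al. [7] find exactly how much regularization Nash learning from human feedback needs in order to be monotone. These results do not say what an arbitrary rule can achieve.

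The closest work in voting theory is that of Camps, Mora and Saumell [1]. They advocate continuity as an axiom for ratings, and construct a continuous rating that respects transitive majorities. It is monotone only in a weaker sense, and they raise the question of strengthening this. Lederer [10] studies majority consistency together with strategyproofness. Both papers require exact agreement with the majority. We are not aware of an earlier bound on how well monotone rules can approximate it.

### 1.2 Our Results

A rule satisfies *$d$-PMC* if it never inverts two alternatives that are at least $d$ places apart in a transitive majority order. With $m\ge3$ alternatives and positive weights on all comparison outcomes, we prove the following.

- *An exact threshold:* A monotone, continuous, decisive rule can satisfy $d$-PMC if and only if $d\ge m/2$ (Theorem 3.3). For $m\ge 4$, the MLE of a standard model fails even $(m-1)$-PMC.
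- *Collapse below the threshold:* If $d\le(1/2-\eta)m$ for a fixed $\eta>0$, every monotone, continuous $d$-PMC rule ties all alternatives on a random dataset, except with probability exponentially small in $m$ (Corollary 3.6).
- *An optimal rule:* A median rule attains the threshold. It is also Pareto efficient and statistically consistent (Theorem 4.2).
- *Robustness:* For monotone rules that converge under sampling from every population, the forced ties appear in the limit, with no continuity assumption (Theorem 5.2). Access to complete ballots does not change the threshold (Theorem 6.1).
- *Violations in utility:* The least PMC violation at which a monotone, continuous rule can spread a strongly connected majority graph over a unit range is $2^{-m+o(m)}$ (Theorem 7.1).

The lower bounds do not assume that the rule optimizes an objective, treats alternatives symmetrically, or is invariant under scaling of the data.

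## 2 Model

We follow the notation of [13]. Let $\mathcal X$ be a set of $m\ge3$ alternatives. A *dataset* $\#$ assigns a real weight $\#\{x\succ y\}>0$ to each ordered pair of distinct alternatives. A *rule* $\beta$ maps each dataset to a utility vector $\beta(\#)\in\mathbb R^{\mathcal X}$. Our lower bounds also apply, by restriction, to rules that accept zero weights. Integer counts are treated in Section 5.

The *majority graph* $M_\#$ has an edge $x\to y$ when $\#\{x\succ y\}>\#\{y\succ x\}$. Tied pairs have no edge. A ranking $x_1,\dots,x_m$ is the *majority order* of $\#$ if $x_i\to x_j$ for all $i<j$. It is *compatible* with $\#$ if there is no edge $x_j\to x_i$ with $i<j$.

A *link* is a continuous increasing bijection $F:\mathbb R\to(0,1)$ with $F(t)+F(-t)=1$. In the associated random utility model with parameter $\theta$, alternative $x$ beats $y$ with probability $F(\theta_x-\theta_y)$. The MLE maximizes

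$$\mathcal L_\#(\theta)=\sum_{x\ne y}\#\{x\succ y\}\log F(\theta_x-\theta_y),$$

with one coordinate fixed at zero. We call $F$ *regular* if it is differentiable and strictly log-concave. The Bradley–Terry and Thurstone–Mosteller links are regular. As in [13], the *perfect-fit distance* is

$$\delta(x,y)=F^{-1}\left(\frac{\#\{x\succ y\}}{\#\{x\succ y\}+\#\{y\succ x\}}\right),$$

and we set $\delta(x,x)=0$.

### 2.1 Three Properties of the MLE

**Definition 2.1** (Monotonicity [13])**.** *Let $\#'$ arise from $\#$ by increasing $\#\{a\succ b\}$ alone, and write $\beta$ and $\beta'$ for the two outputs. The rule is monotone if, in every such situation and for all $x$,*

$$\beta'_a-\beta_a\ \ge\ \beta'_x-\beta_x\ \ge\ \beta'_b-\beta_b .$$

Our main lower bound needs only a consequence, which we call *ordinal monotonicity*: $\beta_a>\beta_x$ implies $\beta'_a>\beta'_x$, and $\beta_x>\beta_b$ implies $\beta'_x>\beta'_b$.

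A rule is *continuous* if it is continuous as a function of the weights. It is *decisive* if the datasets on which all utilities are distinct form a dense set.

**Lemma 2.2.** *If $F$ is regular, then the MLE is monotone, continuous and decisive.*

Monotonicity is Theorem 4.2 of [13]. The other two properties are checked in Appendix A.

## 3 Approximate Majority Consistency

We relax PMC by allowing a rule to disagree with the majority about alternatives that are close together in the majority order.

**Definition 3.1** ($d$-PMC)**.** *Let $d\in\{1,\dots,m-1\}$. A rule satisfies $d$-PMC if, on every dataset with majority order $x_1,\dots,x_m$, we have $\beta_{x_i}\ge\beta_{x_j}$ whenever $j-i\ge d$.*

The case $d=1$ is PMC as defined in [13]. The case $d=m-1$ asks only that the last alternative is not placed above the first. The MLE fails even this.

**Proposition 3.2.** *If $m\ge4$ and $F$ is regular, then the MLE violates $(m-1)$-PMC on a dataset with integer weights.*

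The example, given in Appendix A, uses very unequal numbers of comparisons across pairs. Our main result says exactly how much better a different rule can do.

**Theorem 3.3.** *There is a monotone, continuous and decisive rule satisfying $d$-PMC if and only if $d\ge m/2$.*

Section 4 supplies the rule. The lower bound follows from a stronger statement, which identifies datasets on which all alternatives must tie.

The *imbalance* $\Delta(T)$ of a tournament $T$ is the largest absolute difference between the out-degree and the in-degree of a vertex. Let $R_m$ be the tournament on $\{1,\dots,m\}$ in which, for $i<j$, the edge is $i\to j$ if $j-i\le\lfloor m/2\rfloor$ and $j\to i$ otherwise.

**Theorem 3.4.** *Let $d<m/2$, and let $\beta$ be a continuous, ordinally monotone rule satisfying $d$-PMC. Then $\beta(\#)$ gives all alternatives the same utility whenever*

1. *$M_\#$ is a tournament with $\Delta(M_\#)<m/2-d$, or*
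2. *$M_\#$ is isomorphic to $R_m$.*

The datasets with a given majority tournament form a nonempty open set, so such a rule is not decisive. The conclusion holds whatever the sizes of the majorities. An alternative may win half of its contests overwhelmingly and lose the others narrowly, and it must still tie with everyone.

**Example 3.5.** Let $m=3$ and $d=1$. If the only possible edge is $a\to b$, then the rankings $abc$, $acb$ and $cab$ are all compatible with the data. Each becomes the majority order after an arbitrarily small perturbation. By continuity the output weakly agrees with all three, so it is a three-way tie.

Now let the edges be $a\to b\to c$. If $b$ were strictly above some alternative, we could add $b\succ a$ comparisons until that pair is tied. Monotonicity would keep $b$ strictly above that alternative, although only one edge remains. If $b$ were strictly below some alternative, adding $c\succ b$ comparisons would give the same contradiction. So all three tie again. One more application of this step handles the cycle $a\to b\to c\to a$.

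The general proof, in Appendix B, removes edges in this way until every remaining edge runs from a set $A$ to its complement $B$. At that point $d$-PMC puts all of $A$ at the top and all of $B$ at the bottom. It remains to find a compatible ranking that places some $y\in B$ at least $d$ positions above some $x\in A$. Only the in-neighbors of $y$ and the out-neighbors of $x$ stand in the way. A counting argument shows that, if the original tournament is balanced, some pair has at most about $m/2$ of these, however the edges were removed.

Since most tournaments have small imbalance, the collapse is typical.

**Corollary 3.6.** *Let $\eta>0$ and $d\le(1/2-\eta)m$, and let $\beta$ be as in Theorem 3.4. Suppose $M_\#$ is a random tournament whose edges are oriented independently, each direction having probability at most $1/2+\eta/4$. Then all alternatives tie with probability at least $1-2me^{-\eta^2m/8}$.*

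This covers weights drawn i.i.d. from any continuous distribution on $(0,\infty)$. It also covers data that carry a signal. For instance, start from a common pseudo-count, and sample one comparison per pair from a random utility model whose win probabilities are within $\eta/4$ of $1/2$.

Each of the three properties in Theorem 3.3 is needed, since any two are compatible with exact PMC.

- *Without decisiveness,* use the constant rule.
- *Without continuity,* use the perturbed Copeland score $\sum_{y\neq x}(\operatorname{sgn}w_{xy}+w_{xy}/m)$. Here $w_{xy}\in(-1,1)$ is the margin of $x$ over $y$ divided by the total weight of the pair.
- *Without monotonicity,* space the alternatives evenly along a Kemeny ranking [8], with spacing equal to the lead of that ranking over the second-best one.

## 4 The Median Rule

Mosteller's least squares solution [12] scores $x$ by the mean of its perfect-fit distances. The maximin rule [9, 14] scores it by its worst result. The threshold is attained by taking the middle result instead.

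**Definition 4.1** (Median rule)**.** *Fix a link $F$ and let $k=\lfloor m/2\rfloor$. The utility $\mu_x$ is the average of the $k$-th and $(k+1)$-th smallest of the $m$ numbers $\delta(x,y)$, $y\in\mathcal X$.*

For even $m$ this is the ordinary median. For odd $m$ the slight asymmetry matters, because the ordinary median would be zero for every alternative when $M_\#=R_m$.

**Theorem 4.2.** *For every link $F$, the median rule is monotone, continuous and decisive, and satisfies $\lceil m/2\rceil$-PMC with strict inequalities. Moreover:*

1. *It is Pareto efficient in the sense of [13]: if $\#\{a\succ b\}>\#\{b\succ a\}$, and $\#\{a\succ x\}>\#\{b\succ x\}$ and $\#\{x\succ a\}<\#\{x\succ b\}$ for all other $x$, then $\mu_a>\mu_b$.*
2. *If each pair is sampled independently from the model with link $F$ and parameter $\theta$, and all sample sizes tend to infinity, then $\mu$ converges almost surely to a translate of $\theta$.*

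The key observation is that, when there is a majority order, the sign of $\mu_x$ tells us which half of it contains $x$. The proof is in Appendix C.

An additional comparison may leave the output of the median rule unchanged. This cannot be avoided by any continuous rule satisfying $d$-PMC with $d\le m-2$. Indeed, such a rule ties all alternatives when all weights are equal. Now increase $\#\{a\succ b\}$, and let $z$ be a third alternative. As in Example 3.5, the compatible rankings $z,\dots,a,b$ and $a,b,\dots,z$ give $\beta_b\ge\beta_z\ge\beta_a$, so $a$ has not moved ahead of $b$.

## 5 Convergence

Real datasets have integer counts, and one might doubt that continuity is relevant to them. We can replace it by a statistical requirement: with enough data, the output should no longer depend on the luck of the sample.

A *population* is a dataset $p$ whose weights sum to one. A sample of size $n$ consists of $n$ independent draws from $p$. All of its counts are positive with probability tending to one.

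**Definition 5.1** (Convergence)**.** *A rule on positive integer datasets is convergent if, for every population $p$, its output on a sample of size $n$ converges in probability to a deterministic vector $\lambda(p)$.*

We place no restriction on what the limit is. The median rule and the MLE with a regular link are convergent, because they are continuous and invariant under scaling.

**Theorem 5.2.** *Let $d<m/2$. If a rule on positive integer datasets is monotone and convergent and satisfies $d$-PMC, then $\lambda(p)$ ties all alternatives whenever $M_p$ satisfies condition 1 or 2 of Theorem 3.4.*

In the proof (Appendix D), sampling noise does the work of the perturbation in Example 3.5. Every ranking compatible with a population is the majority order of a large sample with probability bounded away from zero. A deterministic limit must therefore respect all of these rankings.

## 6 Complete Ballots

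Pooling comparisons discards the information about who reported them. Could a rule do better if it saw each voter's full ranking?

A *profile* is a probability distribution over rankings of $\mathcal X$. It induces a majority graph, so $d$-PMC is defined as before. Continuity and decisiveness refer to the simplex of profiles. Monotonicity requires the inequalities of Definition 2.1 whenever weight is moved from a ranking with $b$ immediately above $a$ to the same ranking with these two exchanged. The rule may depend on the whole profile.

**Theorem 6.1.** *There is a monotone, continuous and decisive rule on profiles satisfying $d$-PMC if and only if $d\ge m/2$.*

Near the uniform profile, each pairwise margin can be adjusted without affecting the others, much as in McGarvey's construction [11]. This lets us reuse the earlier argument; see Appendix E.

## 7 Small Violations

A different relaxation of PMC allows any pair to be inverted, but only by a small amount of utility. Define the *violation* $\varepsilon(\beta)$ as the supremum of $\max(0,\beta_{x_j}-\beta_{x_i})$ over all datasets with a majority order $x_1,\dots,x_m$ and all $i<j$.

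Rescaling a rule shrinks its violation, so we need a unit of comparison. Define the *resolution* $\rho(\beta)$ as the supremum of $\max_x\beta_x-\min_x\beta_x$ over all datasets whose majority graph is strongly connected. It measures how far the rule is ever willing to separate alternatives that the majority relation cannot separate.

**Theorem 7.1.** *Every monotone, continuous rule satisfies*

$$\rho(\beta)\le 3(m-1)\,2^{m-2}\,\varepsilon(\beta).$$

*Conversely, there is a monotone, continuous rule with $0<\varepsilon(\beta)<\infty$ and*

$$\rho(\beta)\ge 2^{\,m-O(\log^2m)}\,\varepsilon(\beta).$$

Thus positive resolution requires a violation of PMC, but an exponentially small one is enough, and the base of the exponential is exactly $2$. For the first bound, we remove the alternatives from all cycles one at a time, losing a factor of two for each. The matching rule is a sum over subsets of a fixed tournament. All $2^{m-1}$ subsets contribute when the data agree with that tournament, but only its few transitive subsets contribute when the majority is transitive. Both proofs are in Appendix F.

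## 8 Discussion

Among monotone, continuous and decisive rules, the worst-case distance of an inversion can be reduced from the MLE's $m-1$ (for $m\ge4$) to $\lceil m/2\rceil-1$, and no further. With a hundred alternatives, every such rule sometimes inverts two that the majority places at least 49 positions apart. A designer who needs a closer match has to give up one of three properties that the MLE provides.

These are worst-case statements, and they do not predict large inversions on data that fit a random utility model well. Nor do we claim that the median rule is statistically efficient. It needs data on every pair, and it ignores how often each pair was compared.

Two questions remain open. Our lower bound produces one distant inverted pair; must there sometimes be $\Omega(m^2)$ inverted pairs? And the rule constructed for Theorem 7.1 treats alternatives asymmetrically; is the base still $2$ for symmetric rules?

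## References

[1] R. Camps, X. Mora, and L. Saumell. A continuous rating method for preferential voting: The complete case. *Social Choice and Welfare*, 39:141–170, 2012.

[2] Marquis de Condorcet. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. 1785.

[3] P. Erdős and L. Moser. On the representation of directed graphs as unions of orderings. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 9:125–132, 1964.

[4] J. Fageot, P. Blanchard, G. Bareilles, and L.-N. Hoang. Generalizing while preserving monotonicity in comparison-based preference learning models. arXiv:2506.08616, 2025.

[5] J. Fageot, S. Farhadkhani, L.-N. Hoang, and O. Villemaud. Generalized Bradley–Terry models for score estimation from paired comparisons. In *AAAI*, pages 20379–20386, 2024.

[6] L. Ge, D. Halpern, E. Micha, A. D. Procaccia, I. Shapira, Y. Vorobeychik, and J. Wu. Axioms for AI alignment from human feedback. In *NeurIPS*, 2024.

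[7] W. H. Holliday, A. Lesnikowski, and R.-R. Maura-Rivero. An axiomatic analysis of DPO and NLHF as reference-dependent probabilistic voting rules. arXiv:2611.39371, 2026.

[8] J. G. Kemeny. Mathematics without numbers. *Daedalus*, 88(4):577–591, 1959.

[9] G. H. Kramer. A dynamical model of political equilibrium. *Journal of Economic Theory*, 16(2):310–334, 1977.

[10] P. Lederer. The impossibility of strategyproof rank aggregation. arXiv:2602.06582, 2026.

[11] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21(4):608–610, 1953.

[12] F. Mosteller. Remarks on the method of paired comparisons: I. *Psychometrika*, 16(1):3–9, 1951.

[13] R. Noothigattu, D. Peters, and A. D. Procaccia. Axioms for learning from pairwise comparisons. In *NeurIPS*, 2020.

[14] P. B. Simpson. On defining areas of voter choice. *Quarterly Journal of Economics*, 83(3):478–490, 1969.

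## A Proofs Concerning the MLE

### A.1 Proof of Lemma 2.2

We use the following facts from [13, Lemmas 2.1, 2.3, 2.4 and Theorem 4.2], whose proofs do not use integrality of the weights. For regular $F$ and positive weights, the log-likelihood is concave, the MLE $\hat\beta$ exists and is unique, it satisfies $\|\hat\beta\|_\infty\le m\max_{x,y}\delta(x,y)$, and it is monotone.

Suppose $\#_n\to\#$. By the bound, the MLEs of the $\#_n$ form a bounded sequence. Since the log-likelihood is jointly continuous in weights and parameters, every limit point maximizes $\mathcal L_\#$. Uniqueness now gives continuity.

For decisiveness, let $g=(\log F)'$. Because $\log F$ is differentiable, concave and strictly increasing, $g$ is continuous and positive. Given $\#$ with MLE $\hat\beta$, choose a nearby normalized vector $\theta$ with distinct coordinates, and set

$$\#'\{x\succ y\}=\#\{x\succ y\}\,\frac{g(\hat\beta_x-\hat\beta_y)}{g(\theta_x-\theta_y)} .$$

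Then $\nabla\mathcal L_{\#'}(\theta)=\nabla\mathcal L_\#(\hat\beta)=0$, so $\theta$ is the MLE of $\#'$. As $\theta\to\hat\beta$, we have $\#'\to\#$. □

### A.2 Proof of Proposition 3.2

Let $s=F^{-1}(2/3)>0$, and choose an integer $K\ge2$ such that $t=F^{-1}(K/(K+1))>2s$. Define counts $\#_*$ as follows:

- $x_1$ beats $x_3$ by $2:1$;
- $x_2$ beats $x_3$ by $K:1$;
- $x_2$ beats $x_m$ by $2:1$;
- $x_3$ beats $x_j$ by $2:1$ for each $4\le j\le m-1$.

All other counts are zero. The compared pairs form a spanning tree, and they are fitted perfectly by

$$\theta_{x_1}=s,\quad\theta_{x_2}=t,\quad\theta_{x_3}=0,\quad\theta_{x_m}=t-s,\quad\theta_{x_j}=-s\ \ (4\le j\le m-1).$$

In $\#_0$, let $x_i$ beat $x_j$ by $2:1$ for all $i<j$. The dataset $N\#_*+\#_0$ has majority order $x_1,\dots,x_m$. Let $\hat\beta^N$ be its MLE. Since $\mathcal L_{\#_0}\le0$, optimality of $\hat\beta^N$ gives

$$\mathcal L_{\#_*}(\hat\beta^N)\ge\mathcal L_{\#_*}(\theta)+\mathcal L_{\#_0}(\theta)/N .$$

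Each tree pair contributes to $\mathcal L_{\#_*}$ a term $r\log q+\log(1-q)$, where $r\in\{2,K\}$ and $q$ is the fitted win probability. This term is strictly concave in $q$ and is maximized at $q=r/(r+1)$, the value given by $\theta$. By the last display, each term at $\hat\beta^N$ tends to its maximum as $N\to\infty$. Hence the utility differences along the tree converge to those of $\theta$, and

$$\hat\beta^N_{x_m}-\hat\beta^N_{x_1}\to t-2s>0. \qquad\square$$

## B Proofs of Theorem 3.4 and Corollary 3.6

Say that a rule satisfies *closed $d$-PMC* if $\beta_{x_i}\ge\beta_{x_j}$ whenever $x_1,\dots,x_m$ is compatible with the dataset and $j-i\ge d$. A continuous $d$-PMC rule has this property. Indeed, adding $t>0$ to $\#\{x_i\succ x_j\}$ for all $i<j$ makes the ranking the majority order, and we can let $t\to0$.

To *erase* an edge $p\to q$, increase $\#\{q\succ p\}$ until it equals $\#\{p\succ q\}$. This removes that edge and affects no other. It is an instance of Definition 2.1 with $a=q$ and $b=p$.

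In a tournament $T$, let $\operatorname{out}_B(x)$ count the edges from $x$ into a set $B$, and let $\operatorname{in}_A(y)$ count the edges from a set $A$ into $y$. We call $T$ *$h$-thin* if:

- all in-degrees and out-degrees are at most $h$, and
- for every partition of the vertices into nonempty sets $A$ and $B$, there are $x\in A$ and $y\in B$ such that $y\to x$ and $\operatorname{out}_B(x)+\operatorname{in}_A(y)\le h$.

Throughout this appendix, $h=m-1-d$.

### B.1 Thin Tournaments Force Ties

**Lemma B.1.** *Let $\beta$ be ordinally monotone and satisfy closed $d$-PMC, and let $T$ be $h$-thin. If $M_\#$ is a subgraph of $T$, then $\beta(\#)$ ties all alternatives.*

*Proof.* We use induction on the number of edges of $G=M_\#$. The graph with no edges falls under Case 2, which does not use the induction hypothesis.

*Case 1: some vertex $c$ has both an incoming and an outgoing edge.* Suppose $\beta_c>\beta_x$ for some $x$, and erase an edge into $c$. By ordinal monotonicity the strict inequality persists, contradicting the induction hypothesis. If $\beta_x>\beta_c$ for some $x$, erasing an edge out of $c$ gives the same contradiction. So every alternative ties with $c$.

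*Case 2: no vertex has both.* Let $A$ be the set of vertices with no incoming edge, and let $B$ be its complement. Every edge of $G$ runs from $A$ to $B$. Write $N^-(p)\subseteq A$ and $N^+(q)\subseteq B$ for in- and out-neighborhoods in $G$. We claim that, for distinct $p$ and $q$,

$$\text{if } G \text{ has no edge } q\to p \text{ and } |N^-(p)|+|N^+(q)|\le h,\ \text{ then }\ \beta_p\ge\beta_q. \tag{1}$$

The sets $N^-(p)$, $\{p\}$, $\{q\}$ and $N^+(q)$ are pairwise disjoint. Consider a ranking of the form

$$N^-(p),\quad p,\quad\text{the rest of }A,\quad\text{the rest of }B,\quad q,\quad N^+(q).$$

To see that it is compatible, take an edge $u\to v$, so that $u\in A$ and $v\in B$. If $u\in N^-(p)$, then $u$ is in the first block and $v$ is not. If $v\in N^+(q)$, then $v$ is in the last block and $u$ is not. Otherwise $v\ne p$ and $u\ne q$, so $u$ is in the second or third block and $v$ is in the fourth or fifth. In each case $u$ precedes $v$.

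The positions of $p$ and $q$ differ by $m-1-|N^-(p)|-|N^+(q)|\ge d$. Closed $d$-PMC now gives (1).

All degrees in $G$ are at most $h$. So (1) applies to any $p\in A$ with arbitrary $q$, and every member of $A$ has maximum utility. It also applies to any $q\in B$ with arbitrary $p$, so every member of $B$ has minimum utility.

If $B$ is empty, we are done. Otherwise $A$ is nonempty too, and we take $x\in A$ and $y\in B$ from the definition of thinness. Since $y\to x$ in $T$, the graph $G$ has no edge $x\to y$. Moreover,

$$|N^-(y)|+|N^+(x)|\le\operatorname{in}_A(y)+\operatorname{out}_B(x)\le h .$$

By (1), $\beta_y\ge\beta_x$. Thus the minimum utility is at least the maximum. □

### B.2 Balanced Tournaments Are Thin

Let $s(x)$ be the out-degree of $x$ minus its in-degree, and let $s(A)=\sum_{x\in A}s(x)$.

**Lemma B.2.** *Let $A,B$ partition a tournament on $m$ vertices into nonempty sets, and put $\gamma=s(A)/(|A||B|)$. If $\gamma<1$, then there are $x\in A$ and $y\in B$ with $y\to x$ and*

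$$\operatorname{out}_B(x)+\operatorname{in}_A(y)\le\frac m2(1+\gamma).$$

*Proof.* Let $E$ be the number of edges from $A$ to $B$, and let $E'$ be the number of *back edges*, from $B$ to $A$. Then $E+E'=|A||B|$ and $E-E'=s(A)$. Hence $E=|A||B|(1+\gamma)/2$ and $E'>0$.

A vertex $x\in A$ lies on $|B|-\operatorname{out}_B(x)$ back edges. By the Cauchy–Schwarz inequality,

$$\sum_{\text{back edges }y\to x}\operatorname{out}_B(x)=\sum_{x\in A}\operatorname{out}_B(x)\bigl(|B|-\operatorname{out}_B(x)\bigr)\le|B|E-\frac{E^2}{|A|}=\frac{EE'}{|A|}.$$

In the same way, the sum of $\operatorname{in}_A(y)$ over the back edges is at most $EE'/|B|$. So the average of $\operatorname{out}_B(x)+\operatorname{in}_A(y)$ over the back edges is at most

$$E\left(\frac1{|A|}+\frac1{|B|}\right)=\frac m2(1+\gamma). \qquad\square$$

### B.3 Proof of Theorem 3.4

By Lemma B.1, it suffices to show that the tournaments in question are $h$-thin. Write $\Delta$ for the imbalance. For every partition we have $s(A)=-s(B)$, so $s(A)\le\Delta\min(|A|,|B|)$. Therefore

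$$\gamma\le\frac{\Delta}{\max(|A|,|B|)}\le\frac{2\Delta}m. \tag{2}$$

*Condition 1.* Suppose $\Delta<m/2-d$. Every degree is at most $(m-1+\Delta)/2<m-d$, and hence at most $h$. By (2), $\gamma<1$. Lemma B.2 gives a back edge with

$$\operatorname{out}_B(x)+\operatorname{in}_A(y)\le m/2+\Delta<m-d.$$

The left side is an integer, so it is at most $h$.

*Condition 2.* If $m=2k+1$, then in $R_m$ each vertex beats the next $k$ vertices in cyclic order. So $\Delta=0$, and condition 1 applies.

Let $m=2k$, where $k\ge2$. Since $d\le k-1$, we have $h\ge k$. The vertices $1,\dots,k$ have out-degree $k$ and in-degree $k-1$, and for the other vertices these numbers are exchanged. So the degree condition holds, and $\Delta=1$.

By (2), $\gamma\le1/k<1$. The equality $\gamma=1/k$ requires $|A|=k$ and $s(A)=k$, that is, $A=\{1,\dots,k\}$. For every other $A$, Lemma B.2 gives a back edge whose sum is less than $k+1$, and so at most $h$. For $A=\{1,\dots,k\}$, take the back edge $2k\to1$. Vertex $1$ beats only $k+1$ in $B$, and $2k$ loses only to $k$ in $A$. The sum is $2\le h$. □

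### B.4 Proof of Corollary 3.6

Each $s(x)$ is a sum of $m-1$ independent signs, each with mean of absolute value at most $\eta/2$. So $|\mathbb E\,s(x)|<\eta m/2$, and Hoeffding's inequality gives

$$\Pr\bigl(|s(x)|\ge\eta m\bigr)\le2\exp\left(-\frac{(\eta m/2)^2}{2(m-1)}\right)\le2e^{-\eta^2m/8}.$$

By a union bound, $\Delta<\eta m\le m/2-d$ with the stated probability, and Theorem 3.4 applies. □

## C Proofs of Theorems 4.2 and 3.3

We call $(\delta(x,y))_{y\in\mathcal X}$ the *row* of $x$. The matrix $\delta$ is antisymmetric, and $\delta(x,y)>0$ exactly when $x\to y$.

*Continuity and monotonicity.* Order statistics are continuous and nondecreasing in each entry. Increasing $\#\{a\succ b\}$ raises one entry in the row of $a$, lowers one in the row of $b$, and changes no other row. So $\mu_a$ weakly increases, $\mu_b$ weakly decreases, and all other utilities stay fixed.

*Decisiveness.* If $\mu_x=\mu_y$ with $x\ne y$, then

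$$\delta(x,p)+\delta(x,q)=\delta(y,p')+\delta(y,q') \tag{3}$$

for some $p\ne q$ and $p'\ne q'$. We may assume $p\ne x$. As $\#\{x\succ p\}$ increases, the left side of (3) strictly increases and the right side does not increase. So the solution set of (3) meets each line in this coordinate direction at most once, and has measure zero by Fubini's theorem. There are finitely many such equations, so almost every dataset has no ties.

*Majority consistency.* Suppose the majority order is $x_1,\dots,x_m$. The row of $x_i$ has $i-1$ negative entries, one zero and $m-i$ positive entries. If $i\le k$, its $k$-th smallest entry is nonnegative and its $(k+1)$-th is positive, so $\mu_{x_i}>0$. If $i>k$, the former is negative and the latter is nonpositive, so $\mu_{x_i}<0$. Finally, $j-i\ge\lceil m/2\rceil$ implies $i\le k<j$.

*Pareto efficiency.* The hypotheses give $\delta(a,x)>\delta(b,x)$ for $x\notin\{a,b\}$. They also give $\delta(a,a)=0>\delta(b,a)$ and $\delta(a,b)>0=\delta(b,b)$. The row of $a$ thus exceeds the row of $b$ in every entry, and so in every order statistic.

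*Statistical consistency.* By the strong law of large numbers, all counts are eventually positive and $\delta(x,y)\to\theta_x-\theta_y$ almost surely. Hence $\mu_x\to\theta_x-c$, where $c$ is the average of the $k$-th and $(k+1)$-th largest coordinates of $\theta$.

This proves Theorem 4.2. Since $\lceil m/2\rceil$-PMC implies $d$-PMC for every $d\ge m/2$, Theorem 3.3 follows from Theorems 3.4 and 4.2. □

## D Proof of Theorem 5.2

Extend $\lambda$ to all datasets $p$ by normalizing their weights. We show that $\lambda$, viewed as a rule, satisfies the hypotheses of Lemma B.1.

For $t>0$, let $Z^t$ have independent Poisson counts with means $t\,p\{x\succ y\}$. Conditional on its total $N$, this is a sample of size $N$ from the normalization of $p$. As $t\to\infty$, we have $N\to\infty$ in probability, so $\beta(Z^t)\to\lambda(p)$ in probability. We ignore the event that some count is zero, whose probability tends to zero.

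*Monotonicity.* Let $p'$ arise from $p$ by increasing the weight of $a\succ b$. We can generate the Poisson dataset for $p'$ by adding an independent Poisson number of $a\succ b$ comparisons to $Z^t$. The outputs on these two datasets satisfy the inequalities of Definition 2.1. These are weak inequalities, so they pass to the limits $\lambda(p)$ and $\lambda(p')$.

*Closed $d$-PMC.* Let $x_1,\dots,x_m$ be compatible with $p$. For $i<j$, the probability that $x_i\to x_j$ in $Z^t$ tends to $1$ if $x_i\to x_j$ in $p$, and to $1/2$ if the pair is tied in $p$. These events are independent. So the probability that the ranking is the majority order of $Z^t$ has a positive limit.

Let $j-i\ge d$. By $d$-PMC, the event $\beta_{x_i}(Z^t)\ge\beta_{x_j}(Z^t)$ has probability bounded away from zero for large $t$. If $\lambda_{x_i}(p)<\lambda_{x_j}(p)$, this probability would tend to zero. Hence $\lambda_{x_i}(p)\ge\lambda_{x_j}(p)$.

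The theorem follows from Lemma B.1 and the thinness established in Appendix B.3. □

## E Proof of Theorem 6.1

For a profile $\pi$, let $w_{xy}$ be the weight of the rankings with $x$ above $y$ minus the weight of those with $y$ above $x$, and let $w_{xx}=0$. A *swap of size $t$* for $a$ against $b$ moves weight $t$ from a ranking with $b$ immediately above $a$ to the ranking with the two exchanged. It raises $w_{ab}$ by $2t$ and changes the margin of no other pair.

Suppose $d\ge m/2$. Use the median rule with $w$ in place of $\delta$. Continuity, monotonicity and $d$-PMC follow as in Appendix C. Each equation of the form (3) is now affine in $\pi$. It does not hold identically, because a swap for $x$ against $p$ strictly increases its left side minus its right side. So the profiles with ties lie in finitely many proper affine subspaces of the simplex, and the rule is decisive.

Suppose $d<m/2$, and let $\beta$ be a monotone, continuous rule satisfying $d$-PMC. If a ranking is compatible with $\pi$, then mixing any positive amount of it into $\pi$ makes it the majority order. So $\beta$ satisfies closed $d$-PMC.

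Put $W(\pi)=\sum_{x\to y}w_{xy}$, and let $\mathcal P$ be the set of profiles in which every ranking has weight greater than $W(\pi)$. In such a profile, an edge $p\to q$ can be erased by a swap of size $w_{pq}/2$ for $q$ against $p$. This lowers $W$ by $w_{pq}$ and lowers no weight by more than $w_{pq}/2$, so the new profile is again in $\mathcal P$.

The proof of Lemma B.1 modifies its input only by erasing edges, so it applies within $\mathcal P$. Hence $\beta$ ties all alternatives on every profile in $\mathcal P$ with majority graph $R_m$. These profiles form an open subset of the simplex. The subset is nonempty, since we can start from the uniform profile and make one sufficiently small swap for each edge of $R_m$. So $\beta$ is not decisive. □

## F Proof of Theorem 7.1

### F.1 The Inequality

We may assume that $\varepsilon=\varepsilon(\beta)$ is finite. By the perturbation at the start of Appendix B, we have $\beta_y-\beta_x\le\varepsilon$ whenever $x$ precedes $y$ in a compatible ranking.

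A *source* is a vertex with no incoming edge, and a *sink* is a vertex with no outgoing edge. A vertex that is neither is *mixed*. Erasing edges preserves sources and sinks.

**Claim F.1.** *Suppose the majority graph has a source $a$ and a sink $b\ne a$ with no edge between them, and has at most $r$ mixed vertices. Then $\beta_u-\beta_v\le3\cdot2^r\varepsilon$ for every source $u$ and every sink $v$.*

*Proof.* We use induction on $r$. If no vertex is mixed, there is no directed path with two edges. So the graph is acyclic and has no path from $a$ to $b$. There is then a compatible ranking with $a$ first, one with $b$ before $a$, and one with $b$ last. These give

$$\beta_u-\beta_a\le\varepsilon,\qquad\beta_a-\beta_b\le\varepsilon,\qquad\beta_b-\beta_v\le\varepsilon,$$

and we add the three inequalities.

Otherwise, let $c$ be mixed. Erasing all edges out of $c$ makes it a sink, leaves at most $r-1$ mixed vertices, and does not decrease $\beta_u-\beta_c$. By induction, $\beta_u-\beta_c\le3\cdot2^{r-1}\varepsilon$ on the original dataset. Erasing instead all edges into $c$ shows that $\beta_c-\beta_v\le3\cdot2^{r-1}\varepsilon$. The claim follows by addition. □

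Now take any dataset with an edge $b\to a$. Erase all edges into $a$ and all edges out of $b$. This does not decrease $\beta_a-\beta_b$, and the resulting graph satisfies Claim F.1 with $r=m-2$. So on the original dataset, $\beta_a-\beta_b\le3\cdot2^{m-2}\varepsilon$.

In a strongly connected majority graph, there is a path of at most $m-1$ edges from an alternative of minimum utility to one of maximum utility. Summing along this path proves the inequality. □

### F.2 The Construction

Fix $z\in\mathcal X$, and let $V=\mathcal X\setminus\{z\}$ and $n=m-1$. We use the first-moment argument of Erdős and Moser [3]. In a uniformly random tournament on $V$, the expected number of subsets that induce a transitive tournament, including the empty set, is

$$\sum_{j=0}^n\binom nj\,j!\,2^{-j(j-1)/2}\le\sum_{j=0}^n2^{\,j\log_2n-j(j-1)/2}\le(n+1)\,2^{(\log_2n+1/2)^2/2}.$$

So we can fix a tournament $H$ on $V$ whose number $\alpha$ of transitive subsets is $2^{O(\log^2m)}$.

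For each edge $e=(c,x)$ of $H$, let $t_e$ be the margin $\#\{c\succ x\}-\#\{x\succ c\}$, clipped to the interval $[0,1]$. For $S\subseteq V$ and $c\in V\setminus S$, define

$$P(S)=\prod_{\substack{(x,y)\in H\\ x,y\in S}}t_{(x,y)},\qquad O_c(S)=\prod_{\substack{x\in S\\ (c,x)\in H}}t_{(c,x)},\qquad I_c(S)=\prod_{\substack{x\in S\\ (x,c)\in H}}t_{(x,c)},$$

where empty products equal $1$. All these numbers lie in $[0,1]$, and $P(S\cup\{c\})=P(S)\,O_c(S)\,I_c(S)$. Define a continuous rule by

$$\beta_z=\sum_{S\subseteq V}P(S),\qquad\beta_c=\sum_{S\subseteq V\setminus\{c\}}P(S)\bigl(O_c(S)-I_c(S)\bigr)\quad(c\in V).$$

*Monotonicity.* Fix an edge $e=(c,x)$ of $H$. For a set $S$ containing $c$ and $x$, let $P^e(S)$ be the product $P(S)$ with the factor $t_e$ omitted. Put

$$D=\frac{\partial\beta_z}{\partial t_e}=\sum_{S\ni c,x}P^e(S)\ge0 .$$

In $\beta_c$, the variable $t_e$ occurs only in the factors $O_c(S)$ with $x\in S$. Since $I_c(S)\le1$,

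$$\frac{\partial\beta_c}{\partial t_e}=\sum_{S:\,x\in S,\ c\notin S}P(S)\,O_c(S\setminus\{x\})\ \ge\sum_{S:\,x\in S,\ c\notin S}P^e(S\cup\{c\})=D .$$

Similarly,

$$\frac{\partial\beta_x}{\partial t_e}=-\sum_{S:\,c\in S,\ x\notin S}P(S)\,I_x(S\setminus\{c\})\le-D .$$

For every other $y\in V$,

$$\left|\frac{\partial\beta_y}{\partial t_e}\right|\le\sum_{S:\,c,x\in S,\ y\notin S}P^e(S)\,\bigl|O_y(S)-I_y(S)\bigr|\le D .$$

So when $t_e$ increases, the change in utility is largest for $c$ and smallest for $x$. When $t_e$ decreases, these roles are exchanged. Increasing $\#\{c\succ x\}$ weakly increases $t_e$, increasing $\#\{x\succ c\}$ weakly decreases it, and weights involving $z$ have no effect. Hence the rule is monotone.

*Violation.* Suppose the dataset has a majority order. If $P(S)>0$, then all edges of $H$ inside $S$ are majority edges, so $S$ is transitive in $H$. Thus every utility has absolute value at most $\alpha$, and $\varepsilon(\beta)\le2\alpha$.

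*Resolution.* Choose a dataset in which every edge of $H$ has margin $1$. Every tournament has a directed Hamiltonian path. Let $z$ beat the first vertex of such a path in $H$ and lose to all other vertices, so that the majority graph is strongly connected. On this dataset all $t_e$ equal $1$, so $\beta_z=2^n$ and $\beta_c=0$ for $c\in V$.

Therefore $\rho(\beta)\ge2^{m-1}$. By Appendix F.1 this forces $\varepsilon(\beta)>0$, and

$$\frac{\rho(\beta)}{\varepsilon(\beta)}\ge\frac{2^{m-2}}\alpha=2^{\,m-O(\log^2m)}. \qquad\square$$
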